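# Ellipsoid fitting with data-dependent centers

Claude

*Autonomous unpublished manuscript*

**The largest ball of centers and thresholds below 1/4**

## Abstract

Take $n\sim\alpha d^2$ independent standard Gaussian points in $\mathbb R^d$, with $0<\alpha<1/4$. Any point chosen in advance is known to be, with high probability, the center of an ellipsoid through the sample. We determine how far this can be made simultaneous in the center. The largest ball about the origin consisting of such centers has radius $(\tau_\alpha+o_{\mathbb P}(1))\sqrt d$, for an explicit $\tau_\alpha\in(0,1/2)$. Equivalently, for $0<\tau<1/2$, the threshold for fitting at every center of norm at most $\tau\sqrt d$ is
$$\alpha_\star\Big(3+\frac{4\tau^2}{(1-2\tau)^2}\Big)<\frac14,$$
where $\alpha_\star$ is the fourth-moment curve of Koehler and Sohn. A multiple of one observation is an asymptotically worst center.

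With no bound on the norm, fits exist simultaneously at all centers whose angle with every line $\mathbb RZ_i$ through an observation exceeds $45^\circ$ by a fixed amount. This angle is optimal. We also find the threshold at any fixed linear combination of finitely many observations with coefficients below $1/2$. It equals $1/4$ exactly when no coefficient is larger in absolute value than the sum of the other absolute values.

## 1 Statement and scope

Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_d)$ points, with $n/d^2\to\alpha$. A *PSD fit at* $c\in\mathbb R^d$ is a matrix $Q\succeq0$ with
$$(Z_i-c)^{\mathsf T}Q(Z_i-c)=1\qquad(1\le i\le n).$$
Let $\mathcal C(Z-c)$ be the infimum of $\lambda_{\max}(Q)/\lambda_{\min}(Q)$ over positive definite fits at $c$. Call $c$ a *center* if such a fit exists. We abbreviate "with probability tending to one" to *whp*.

The note [1] shows that the threshold is $1/4$ for every deterministic sequence of translations. Its two halves have different quantifiers. Above $1/4$, a single event excludes all $c$. Below $1/4$, the bound $\mathcal C(Z-c)\le K(1+\|c\|/\sqrt d)$ holds on an event that depends on $c$. We find how much of this dependence can be removed.

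Let $\nu$ be the semicircle law on $[-\sqrt2,\sqrt2]$ and put $m(\omega)=\int(z-\omega)_+\,\nu(dz)$. For $0<\alpha<1/4$, define $\omega_\alpha\in(0,\sqrt2)$, $s_\alpha$ and $\tau_\alpha$ by
$$\int z\,(z-\omega_\alpha)_+\,\nu(dz)=\alpha,\qquad s_\alpha=\sqrt{\frac{2\omega_\alpha}{m(\omega_\alpha)}},\qquad \tau_\alpha=\frac{s_\alpha}{2(1+s_\alpha)}.\tag{1}$$
The integral decreases strictly from $1/4$ to $0$ as $\omega$ runs over $[0,\sqrt2]$. Hence $\alpha\mapsto s_\alpha$ is a decreasing bijection from $(0,1/4)$ onto $(0,\infty)$. By [2, (6)], its inverse is $s\mapsto\alpha_\star(3+s^2)$, where $\alpha_\star(\kappa)$ is the centered threshold for independent standardized subgaussian coordinates of fourth moment $\kappa$.

**Theorem 1.1** (The largest ball of centers). *Let $0<\alpha<1/4$ and fix $\tau>0$.*

1. *If $\tau<\tau_\alpha$, there is $K<\infty$ such that whp $\mathcal C(Z-c)\le K$ simultaneously for all $\|c\|\le\tau\sqrt d$.*
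2. *If $\tau>\tau_\alpha$, then whp there is no PSD fit at $c=\tau Z_1$.*

*Consequently*
$$\frac1{\sqrt d}\inf\{\|c\|:c\text{ is not a center}\}\xrightarrow{\ \mathbb P\ }\tau_\alpha .$$

Solving $\tau=\tau_\alpha$ for $\alpha$ gives the threshold in the abstract. For $\tau\ge1/2$ the simultaneous threshold is zero. From (1), $\tau_\alpha\to1/2$ as $\alpha\downarrow0$, and $\tau_\alpha\sim\frac{3\pi}4\sqrt{1/4-\alpha}$ as $\alpha\uparrow1/4$.

The next theorem confines the exceptional points at all distances. The set
$$I_\alpha=\Big\{t<\tfrac12:\frac{2|t|}{1-2t}<s_\alpha\Big\}$$
is an open interval. It contains $[-\tau_\alpha,\tau_\alpha)$ and has right endpoint $\tau_\alpha$.

**Theorem 1.2** (Simultaneous fits without a norm bound). *Let $0<\alpha<1/4$. Fix $0<\varepsilon<1/2$ and a compact interval $J\subset I_\alpha$. There is $K<\infty$ such that whp*
$$\mathcal C(Z-c)\le K\big(1+\|c\|/\sqrt d\big)$$
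*simultaneously for all $c$ that satisfy at least one of the following:*

*(a) $\langle c,Z_i\rangle^2\le(\frac12-\varepsilon)\|c\|^2\|Z_i\|^2$ for every $i$;*

*(b) $\langle c,Z_i\rangle/d\in J$ for every $i$.*

For $w\in\mathbb R^k$ put
$$\sigma(w)=\inf\{2\|Bw\|:\ B\succeq0,\ \ B_{ii}-2(Bw)_i=1\ \ (1\le i\le k)\},\tag{2}$$
with value $+\infty$ when the constraints are infeasible. For $k=1$ this is $2|t|/(1-2t)$ at $w=t<1/2$, and $+\infty$ at $t\ge1/2$.

**Theorem 1.3** (Combinations of finitely many observations). *Let $0<\alpha<1/4$, fix $k$ and $w\in\mathbb R^k$, and put $c=\sum_{i\le k}w_iZ_i$.*

1. *If $\sigma(w)<s_\alpha$ and $\max_iw_i<1/2$, there is $K<\infty$ such that whp $\mathcal C(Z-c)\le K$.*
2. *If $\sigma(w)>s_\alpha$, then whp there is no PSD fit at $c$.*

Thus the threshold at $c$ is $\alpha_\star(3+\sigma(w)^2)$ when $\max_iw_i<1/2$; densities above $1/4$ are excluded by [1, Theorem 1.3]. The sublevel sets in (2) are compact, so $\sigma(w)=0$ means that some correlation matrix annihilates $w$. By a classical criterion [8, Theorem 3.4], this happens exactly when $|w_i|\le\sum_{j\ne i}|w_j|$ for every $i$.

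Theorem 1.1 follows from the other two theorems. For part 1, use Theorem 1.2(b) with $J=[-\tau',\tau']$ and $\tau<\tau'<\tau_\alpha$, noting that $\max_i\|Z_i\|/\sqrt d\to1$ in probability. Part 2 is the case $k=1$ of Theorem 1.3.

*Remark 1.4* (Both conditions in Theorem 1.2 are sharp). If $t$ lies outside the closure of $I_\alpha$, then whp $c=tZ_1$ is not a center, although every $\langle c,Z_i\rangle/d$ is within $o(1)$ of $0$ or $t$.

For (a), take $c=tZ_1+(1-t)Z_2$ with $t>1/2$. The vectors $Z_1-c$ and $Z_2-c$ are parallel and have different lengths, so no fit exists. The largest squared cosine between $c$ and an observation tends to $t^2/(t^2+(1-t)^2)$, which approaches $1/2$ as $t\downarrow1/2$.

The mechanism behind the thresholds is as follows. Normalize $\operatorname{tr}Q=d$. At a deterministic center one can make $Qc$ small. At $c=tZ_1$, the single equation for $Z_1$ forces $Z_1^{\mathsf T}QZ_1\approx d/(1-2t)$. The term $2c^{\mathsf T}QZ_i$ then enters all the other equations as independent noise of variance at least $\sigma(t)^2d$, to leading order. This has the same effect as raising the fourth moment by $\sigma(t)^2$.

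The threshold at $c=0$ was proved in [2, 3, 4], and deterministic centers are treated in [1]. We know of no earlier sharp existence threshold that is uniform over data-dependent centers. The critical cases $\tau=\tau_\alpha$ and $\sigma(w)=s_\alpha$ are left open, as are non-Gaussian samples. Unlike those of [1], the proofs here have not been machine-checked.

## 2 Inputs and a deterministic iteration

Throughout, $0<\alpha<1/4$. We write $\mathbb S_p$ for the symmetric matrices with the Frobenius inner product, and $\|\cdot\|_*$ for the nuclear norm. Constants $C$ may depend on the fixed parameters but not on $d$ or $c$. The $o(1)$ terms are deterministic and uniform in $c$, and $d$ is always large. The events asserting existence of matrices are semialgebraic, hence Borel.

**Sample geometry.** Whp,
$$\max_{i,j}|\langle Z_i,Z_j\rangle-d\,\delta_{ij}|\le C\sqrt{d\log d},\qquad \sup_{\|u\|=1}\sum_i\langle u,Z_i\rangle^4\le Cd^2.\tag{3}$$
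The first bound follows from Bernstein's inequality and a union bound. The second follows from Gaussian concentration and Chevet's bound $\sqrt d+(3n)^{1/4}$ for the expected $\ell_2\to\ell_4$ norm of the data matrix. By Cauchy–Schwarz and the spectral theorem, (3) gives
$$\|(\ell^{\mathsf T}Z_i)_i\|_2\le Cd\,\|\ell\|,\qquad \|(Z_i^{\mathsf T}EZ_i)_i\|_2\le Cd\,\|E\|_*\tag{4}$$
for all $\ell\in\mathbb R^d$ and $E\in\mathbb S_d$.

**Fitting and interpolation at the origin.** By Koehler and Sohn [2, Theorem 1.2], whp there is a fit at the origin with bounded condition number. Rescaling it and using (3), we obtain $A_0$ with
$$Z_i^{\mathsf T}A_0Z_i=d\quad(1\le i\le n),\qquad C^{-1}I\preceq A_0\preceq CI.\tag{5}$$
For a vector $r$ indexed by a subset of the sample, put
$$\|r\|_\diamond=\frac{\|r\|_2}{d^{3/2}}+\frac{(\log d)^4}{d}\|r\|_\infty .$$
Their interpolation theorem [2, Theorem 1.9] says that whp every $r\in\mathbb R^n$ admits $\Delta\in\mathbb S_d$ and $b\in\mathbb R$ with $Z_i^{\mathsf T}\Delta Z_i=r_i+b$ and $\|\Delta\|_{\rm op}\le C\|r\|_\diamond$. Its range hypothesis is automatic here, because the $Z_iZ_i^{\mathsf T}$ are almost surely linearly independent.

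By (3), $|b|\le Cd\|r\|_\diamond$. Subtracting $(b/d)A_0$ removes the intercept. Thus whp, for every $r$, there is $\Delta$ with
$$Z_i^{\mathsf T}\Delta Z_i=r_i\quad(1\le i\le n),\qquad\|\Delta\|_{\rm op}\le C\|r\|_\diamond.\tag{6}$$

**A residual gap with arbitrary linear terms.** We use the following case of [1, Theorem 7.1(1)]. Let $\kappa>1$ and $\alpha>\alpha_\star(\kappa)$. There is $\eta_0>0$, *depending only on $\alpha$ and $\kappa$*, with the following property. Let $x_1,\dots,x_N\in\mathbb R^p$ have i.i.d. coordinates from a fixed symmetric subgaussian law of variance one and fourth moment $\kappa$, with $N/p^2\to\alpha$. Then whp
$$\frac1{Np}\sum_i(x_i^{\mathsf T}Ax_i+\ell^{\mathsf T}x_i+b)^2\ge\eta_0\tag{7}$$
for all $A\succeq0$ of trace $p$ and all $\ell,b$. In [1] the bound is stated uniformly over translations of the sample. Translating by $A^{-1}\ell/2$ gives (7) for $A\succ0$, and continuity gives the rest.

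**Gaussian comparison.** Let $\Theta$ be a compact convex subset of a Euclidean space, and let $\mathbf G$ have $N$ independent standard Gaussian rows in that space. Then
$$\mathbb P\{0\notin\mathbf G\Theta\}\le2\,\mathbb P\Big\{\max_{\theta\in\Theta}\big(\langle\gamma,\theta\rangle-\|\theta\|\,\|h\|\big)\le0\Big\},\tag{8}$$
where $\gamma$ and $h\in\mathbb R^N$ are independent standard Gaussian vectors. Indeed, by separation, the event on the left is $\min_{\|y\|=1}\max_\theta y^{\mathsf T}\mathbf G\theta<0$. Gordon's inequality, in the form [9, Theorem II.1(i)], gives (8).

**Lemma 2.1** (From approximate to exact preimages). *Let $\Phi$ be a linear map between finite-dimensional normed spaces. Suppose that every $r$ admits $x$ with $\|x\|\le L\|r\|$ and $\|\Phi x-r\|\le\|r\|/2$. Then every $r$ has a preimage of norm at most $2L\|r\|$.*

*Proof.* Apply the hypothesis to the successive remainders and sum the geometric series. ∎

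## 3 Approximate fits to noisy levels

In this section $g_i\sim\mathcal N(0,I_p)$ and $\xi_i\sim\mathcal N(0,1)$, $1\le i\le N$, are all independent, and $N/p^2\to\alpha$. Put
$$r_i(A)=\frac{g_i^{\mathsf T}Ag_i-p}{\sqrt p}-s\xi_i,\qquad \mathcal K=\{A\in\mathbb S_p:\operatorname{tr}A=p,\ D^{-1}I\preceq A\preceq DI\}.$$
The critical noise level $s_\alpha$ agrees with the prediction of Maillard and Kunisky [5] for radial fluctuations. The proof below is a variant of the free-energy comparisons of Montanari and Saeed [7] and Bandeira and Maillard [6]. We need a sixth-power loss to control the $\ell_\infty$ term in (6), and a failure probability small enough for a union bound over tuples of observations.

**Lemma 3.1.** *Let $0\le s<s_\alpha$. There is $D>1$ such that, for every fixed $\delta>0$ and $q\ge1$,*
$$\mathbb P\Big\{\min_{A\in\mathcal K}\frac1N\sum_ir_i(A)^6>\delta^6\Big\}=O(N^{-q}).$$

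*Proof.* **The Gaussian model.** Let $G_i$ be independent standard Gaussian elements of $\mathbb S_p$, and put $\tilde r_i(A)=\sqrt{2/p}\,\langle G_i,A\rangle-s\xi_i$. On $\mathcal K$, both $r_i$ and $\tilde r_i$ are centered with covariance $2\langle A,A'\rangle/p+s^2$. Their moments of each order are bounded uniformly in $A$ and $p$.

Let $f(z)=((z-\omega_\alpha)_++\epsilon)/(m(\omega_\alpha)+\epsilon)$. At $\epsilon=0$, definition (1) gives
$$\int zf\,d\nu=\frac{\alpha}{m(\omega_\alpha)},\qquad 2\int f^2d\nu+s_\alpha^2=\frac{2\alpha}{m(\omega_\alpha)^2}.$$
Since $s<s_\alpha$, we can fix $\epsilon>0$ with
$$\sqrt2\int zf\,d\nu>\sqrt\alpha\,\Big(2\int f^2d\nu+s^2\Big)^{1/2}.\tag{9}$$

Apply (8) to $\Theta=\{(\sqrt{2/p}\,A,-s):A\in\mathcal K\}$, writing $\gamma=(G,\gamma_0)$. As a test matrix take $f(G/\sqrt p)$, rescaled to trace $p$. By Wigner's theorem and the bound $\|G\|_{\rm op}\le2\sqrt p$, it lies in $\mathcal K$ whp for a suitable fixed $D$. Its objective value in (8), divided by $p$, converges in probability to the difference of the two sides of (9). Hence whp some $A^*\in\mathcal K$ has $\tilde r_i(A^*)=0$ for all $i$.

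**The free energy.** Let $\mu_0$ be the uniform probability measure on the convex set $\mathcal K$. For fixed $\beta\ge1$ define
$$F=-\log\int\exp\Big(-\beta\sum_ir_i(A)^6\Big)\mu_0(dA),$$
and define $\tilde F$ in the same way from the $\tilde r_i$. Then $\beta\min_{\mathcal K}\sum_ir_i^6\le F$.

Put $Y=\sum_i\int\tilde r_i^6\,d\mu_0$, so that $\|Y\|_{L^2}\le CN$. Jensen's inequality always gives $\tilde F\le\beta Y$. When $A^*$ exists, the homothety of ratio $\beta^{-1/6}$ about $A^*$ maps $\mathcal K$ into itself. It multiplies each residual by $\beta^{-1/6}$ and volume by at least $\beta^{-p^2/6}$. Restricting the integral to its image and using Jensen's inequality gives $\tilde F\le\frac{p^2}6\log\beta+Y$. Therefore
$$\mathbb E\tilde F\le C(1+\log\beta)N+o(N),\tag{10}$$
with $C$ independent of $\beta$.

**Replacing the residuals.** For a probability measure $\mu$ on $\mathcal K$, put $U=\int e^{-\beta r_1^6}d\mu$ and $\tilde U=\int e^{-\beta\tilde r_1^6}d\mu$. We claim that
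$$\sup_\mu|\mathbb E\log U-\mathbb E\log\tilde U|\to0.\tag{11}$$
Fix $j$ and take any sequences $A_1,\dots,A_j\in\mathcal K$. Pass to a subsequence along which the covariance matrix of $(r_1(A_l))_{l\le j}$ converges. After diagonalization, a fixed linear combination of these variables has the form
$$p^{-1/2}\sum_{t\le p}\lambda_t(\chi_t^2-1)-s'\xi_1,$$
with bounded $\lambda_t$ and independent standard Gaussian $\chi_t$. By Lyapunov's theorem and the Cramér–Wold device, $(r_1(A_l))_l$ and $(\tilde r_1(A_l))_l$ have the same limit law.

It follows that the expectations of $\exp(-\beta\sum_lr_1(A_l)^6)$ and of its Gaussian counterpart differ by $o(1)$, uniformly over $\mathcal K^j$. Integrating against $\mu^{\otimes j}$ gives $\mathbb EU^j-\mathbb E\tilde U^j\to0$ uniformly in $\mu$. By polynomial approximation on $[0,1]$, the same holds for the expectations of $\min(-\log U,T)$ and $\min(-\log\tilde U,T)$, for each fixed $T$. Finally,
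$$0\le-\log U\le\beta\int r_1^6\,d\mu,\tag{12}$$
and likewise for $\tilde U$. The right side has uniformly bounded moments, so we may let $T\to\infty$. This proves (11).

Now replace $r_i$ by $\tilde r_i$ one index at a time. Inserting the $i$th residual increases the free energy by a copy of $-\log U$ or $-\log\tilde U$. Here $\mu$ is the Gibbs measure of the other residuals, which is independent of the $i$th. Thus (11) gives $\mathbb EF=\mathbb E\tilde F+o(N)$.

**Concentration.** By the same insertion identity and (12), the Doob martingale differences of $F$ are bounded in $L^{2q}$. Burkholder's inequality gives $\|F-\mathbb EF\|_{L^{2q}}=O(\sqrt N)$, so $\mathbb P\{F>\mathbb EF+N\}=O(N^{-q})$. Outside this event, (10) yields
$$\min_{\mathcal K}\frac1N\sum_ir_i^6\le\frac{C(1+\log\beta)}\beta .$$
Choose $\beta$ large in terms of $\delta$. ∎

## 4 Reduction to the observations correlated with the center

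A data-dependent center can be strongly correlated with a few observations. We place these observations in a small subspace that also contains the center, up to a negligible error. Their equations are solved in that subspace, and all other equations in its complement. Misiakiewicz and Wen [3] also treat a sparse set of constraints exactly, though theirs is selected by a dual vector.

### 4.1 A separating subspace

Call $(H,V)$ *separated* if $H\subset\{1,\dots,n\}$ and the following hold.

- $V$ is spanned by $(Z_i)_{i\in\bar H}$. Here either $\bar H=H$, or $\bar H=H\cup\{0\}$ for an extra vector $Z_0$ of norm $\sqrt d$ orthogonal to $(Z_i)_{i\in H}$.
- $|\bar H|\le d^{1/4}$, and $\|P_VZ_i\|\le2d^{2/5}$ for all sample indices $i\notin H$.

Here $P_V$ is the orthogonal projection onto $V$, and we put $\Pi=I-P_V$. Define $S:\mathbb R^{\bar H}\to\mathbb R^d$ by $Se_i=Z_i/\sqrt d$. By (3),
$$\|S^{\mathsf T}S-I\|_{\rm op}\le Cd^{-1/4}\sqrt{\log d}=o(1).\tag{13}$$

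**Lemma 4.1.** *On the event (3), every $H$ with $|H|\le d^{1/4}$ forms a separated pair with the span of $(Z_i)_{i\in H}$. Moreover, every $c\ne0$ admits a separated pair with $\operatorname{dist}(c,V)\le d^{-3}\|c\|$.*

*Proof.* For $i\notin H$, (3) and the Gram estimate (13) bound the squared projection of $Z_i$ onto that span by $Cd^{1/4}\log d$. This proves the first assertion.

For the second, use orthogonal matching pursuit [10]. Start from $H=\varnothing$, and let $\rho$ be the component of $c$ orthogonal to the current span. Stop if $\|\rho\|\le d^{-3}\|c\|$, or if
$$|\langle\rho,Z_i\rangle|\le d^{-1/10}\|\rho\|\,\|Z_i\|\quad\text{for all }i.$$
Otherwise add to $H$ an index violating the last inequality. Each step multiplies $\|\rho\|^2$ by at most $1-d^{-1/5}$, so there are at most $1+6d^{1/5}\log d$ steps.

If the first stopping rule applies, take $\bar H=H$. Otherwise adjoin $Z_0=\sqrt d\,\rho/\|\rho\|$. Then $c\in V$, and the squared projection of each $Z_i$ grows by at most $2d^{4/5}$. ∎

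For a separated pair and all $\Delta\in\mathbb S_d$, $\ell\in V$, we have
$$\big\|(Z_i^{\mathsf T}(\Delta-\Pi\Delta\Pi)Z_i)_{i\notin H}\big\|_\diamond\le d^{-1/20}\|\Delta\|_{\rm op},\qquad \big\|(\ell^{\mathsf T}Z_i)_{i\notin H}\big\|_\diamond\le\frac{C\|\ell\|}{\sqrt d}.\tag{14}$$
Indeed, $\Delta-\Pi\Delta\Pi$ has rank at most $2d^{1/4}$, so (4) controls both Euclidean norms. The entries of the first vector are at most $2\|\Delta\|_{\rm op}\|P_VZ_i\|\|Z_i\|\le Cd^{9/10}\|\Delta\|_{\rm op}$ in absolute value. Those of the second are at most $2d^{2/5}\|\ell\|$.

### 4.2 Fitting the remaining observations

Fix $k$ and $a\in\mathbb R^k$ with $0<2\|a\|<s_\alpha$. An *$a$-pattern* in $\mathbb R^{\bar H}$ is either zero or a vector $\theta\sum_{l\le k}a_le_{j_l}$, where $|\theta|\le1$ and $j_1,\dots,j_k\in H$ are distinct.

**Lemma 4.2.** *There are $\delta_0\in(0,1)$ and $D_1<\infty$, depending only on $\alpha$ and $a$, such that whp the following hold for every separated pair.*

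1. *Every $r=(r_i)_{i\notin H}$ equals $(Z_i^{\mathsf T}\Delta Z_i)_{i\notin H}$ for some $\Delta=\Pi\Delta\Pi$ with $\|\Delta\|_{\rm op}\le D_1\|r\|_\diamond$.*
2. *Let $M=P_VMP_V$ be symmetric with $\|M\|_{\rm op}\le\log d$. Let $\ell\in V$ satisfy $\|\ell-\sqrt d\,Sa_0\|\le\delta_0\sqrt d$ for some $a$-pattern $a_0$. Then there is $A$ with $D_1^{-1}\Pi\preceq A\preceq D_1\Pi$ and*
$$Z_i^{\mathsf T}(M+A)Z_i-2\ell^{\mathsf T}Z_i=d\qquad(i\notin H).$$

*Proof.* Work on the events (3), (5) and (6). For part 1, extend $r$ by zero, apply (6), and replace $\Delta$ by $\Pi\Delta\Pi$. By (14) the error has $\diamond$-norm at most $\|r\|_\diamond/2$. Lemma 2.1 finishes the argument.

For part 2, fix distinct $j_1,\dots,j_k$ and a sign, and put $\ell_0=\pm\sum_la_lZ_{j_l}$. Condition on these $k$ observations and call their span $W$. For the other observations, the components $g_i\in W^\perp$ and the scalars $\xi_i=\ell_0^{\mathsf T}Z_i/\|\ell_0\|$ are independent and standard Gaussian.

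Apply Lemma 3.1 with $p=d-k$, $N=n-k$, $s=2\|a\|$ and $q=k+1$. By a union bound, whp it succeeds for all tuples and both signs. The resulting matrix $A'$, extended by zero on $W$, satisfies
$$Z_i^{\mathsf T}A'Z_i-2\ell_0^{\mathsf T}Z_i-d=\sqrt p\,r_i(A')-k+\Big(\frac{s\sqrt p}{\|\ell_0\|}-2\Big)\ell_0^{\mathsf T}Z_i .$$
Here $\|r(A')\|_2\le\delta\sqrt N$ and $\|r(A')\|_\infty\le\delta N^{1/6}$, and the last bracket is $o(1)$ by (3). If the tuple lies in $H$, then (14) gives
$$\big\|(Z_i^{\mathsf T}A'Z_i-2\ell_0^{\mathsf T}Z_i-d)_{i\notin H}\big\|_\diamond\le C\delta+o(1).\tag{15}$$

Convex combinations of the matrices for the two signs give (15) with $\ell_0=\sqrt d\,Sa_0$, for every nonzero pattern $a_0$. For the zero pattern use $A'=A_0$. Since $V^\perp\subset W^\perp$, in all cases
$$D^{-1}\Pi\preceq\Pi A'\Pi\preceq D\Pi,$$
with $D$ independent of $\delta$.

By (14) and (15), the choice $A=\Pi A'\Pi$ leaves an error of $\diamond$-norm at most $C(\delta+\delta_0)+o(1)$ in the required equations. The contribution of $M$ is covered by (14) because $\Pi M\Pi=0$. For small fixed $\delta$ and $\delta_0$, part 1 removes this error with a correction of operator norm at most $1/(2D)$. Enlarge $D_1$ to be at least $2D$. ∎

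### 4.3 Lifting a solution from the subspace

For nonzero $w\in\mathbb R^{\bar H}$ and symmetric $B$, put
$$\Lambda_w(B)=(B_{ii}-2(Bw)_i)_{i\in H}.$$
Let $R_w$ act as the identity on $w^\perp$ and as $(1+\|w\|)^{-1}$ on $\mathbb Rw$. Say that $w$ is *$K$-solvable* if both of the following hold.

- **(S1)** Some $B$ satisfies $\Lambda_w(B)=\mathbf 1$, $\;K^{-1}R_w\preceq B\preceq KI$, and $\|Bw-a_0\|\le\delta_0/2$ for an $a$-pattern $a_0$.
- **(S2)** Every $r\in\mathbb R^H$ equals $\Lambda_w(E)$ for some symmetric $E$ with $\|E\|_{\rm op}+\|Ew\|\le K\|r\|_2$.

**Proposition 4.3.** *For each fixed $K$ there is $K'$ such that the following holds on the event of Lemma 4.2. Let $(H,V)$ be separated, and let $c\neq0$ satisfy $\operatorname{dist}(c,V)\le d^{-3}\|c\|$. Define $w$ by*
$$\tilde c:=\|c\|\frac{P_Vc}{\|P_Vc\|}=\sum_{i\in\bar H}w_iZ_i.\tag{16}$$
*If $w$ is $K$-solvable, then $\mathcal C(Z-c)\le K'(1+\|c\|/\sqrt d)$.*

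*Proof.* Put
$$\Phi(Q)=(Z_i^{\mathsf T}QZ_i-2\tilde c^{\mathsf T}QZ_i)_{i\le n},\qquad \|Q\|_c=\|Q\|_{\rm op}+\|Q\tilde c\|/\sqrt d.$$

**A solution at $\tilde c$.** Let $M(B)=S(S^{\mathsf T}S)^{-1}B(S^{\mathsf T}S)^{-1}S^{\mathsf T}$. This matrix is supported on $V$, and
$$\Phi(M(B))_i=d\,\Lambda_w(B)_i\quad(i\in H),\qquad M(B)\tilde c=\sqrt d\,S(S^{\mathsf T}S)^{-1}Bw.$$
Take $B$ from (S1). By (13), Lemma 4.2(2) applies to $M(B)$ and $\ell=M(B)\tilde c$. The matrix $A$ it supplies annihilates $V$. Hence $Q_0=M(B)+A$ satisfies $\Phi(Q_0)=d\mathbf 1$ and $\|Q_0\|_c\le C$.

**Moving the center to $c$.** Let $\|r\|_\infty\le1$. By (S2), a matrix supported on $V$ with $\|\cdot\|_c\le Cd^{-7/8}$ matches $r$ on $H$. By (14), the remaining target outside $H$ has $\diamond$-norm $O(d^{-1/2})$. Lemma 4.2(1) matches it without changing the values on $H$. Thus every $r$ has a $\Phi$-preimage with $\|\cdot\|_c\le\|r\|_\infty$.

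Choose a rotation $O$ with $Oc=\tilde c$ and $\|O-I\|_{\rm op}\le2d^{-3}$. Define $\Phi'$ by replacing $Z_i$ with $OZ_i$ in $\Phi$. Then
$$\|(\Phi'-\Phi)(Q)\|_\infty\le Cd^{-2}\|Q\|_c.$$
Lemma 2.1, applied to $\Phi'$, gives $E$ with $\Phi'(Q_0+E)=d\mathbf 1$ and $\|E\|_c\le Cd^{-2}$.

**Positivity.** Put $\lambda=(1+\|w\|)^{-1}$ and $e=Sw/\|w\|$. Since $\|e\|\le2$ and $\|w\|e=\tilde c/\sqrt d$, we have $\|Ee\|\le2\lambda\|E\|_c$. Write any $x\in\mathbb R^d$ as $x=y+te$ with $y\in V^\perp+S(w^\perp)$. Then (S1), (13) and the lower bound on $A$ give
$$x^{\mathsf T}Q_0x\ge C^{-1}(\|y\|^2+\lambda t^2),$$
while expanding the quadratic form gives
$$|x^{\mathsf T}Ex|\le C\|E\|_c(\|y\|^2+\lambda t^2).$$
Hence $Q=O^{\mathsf T}(Q_0+E)O$ satisfies $C^{-1}\lambda I\preceq Q\preceq CI$. Moreover,
$$(Z_i-c)^{\mathsf T}Q(Z_i-c)=d+c^{\mathsf T}Qc\qquad(1\le i\le n).$$
Divide $Q$ by this positive number, and use $\|w\|=(1+o(1))\|c\|/\sqrt d$. ∎

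## 5 Existence

It remains to verify (S1) and (S2), which are deterministic conditions. The case $c=0$ is covered by (5).

### 5.1 No dominant coordinate

The matrices $P\operatorname{diag}(x)P$ below, and the constant $1/2$, come from the coherence theorem of Saunderson, Chandrasekaran, Parrilo and Willsky [8, Theorem 4.2]. We need a quantitative version for a single kernel vector.

**Lemma 5.1.** *Let $0<\epsilon<1/2$. If $w\neq0$ and $w_i^2\le(\frac12-\epsilon)\|w\|^2$ for all $i\in H$, then $w$ is $K$-solvable, with $K$ depending only on $\epsilon$ and $\delta_0$.*

*Proof.* Put $u=w/\|w\|$, $P=I-uu^{\mathsf T}$ and $y=(u_i^2)_{i\in H}$. For $x\in\mathbb R^H$, extended by zero, let $E_x=P\operatorname{diag}(x)P$. Then $E_xw=0$ and
$$\Lambda_w(E_x)=\big(\operatorname{diag}(1-2y_i)+yy^{\mathsf T}\big)x.$$
The matrix on the right is at least $2\epsilon I$. This proves (S2) with constant $1/(2\epsilon)$.

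Next, $\Lambda_w(P)=\mathbf 1-y$. The equation $\Lambda_w(E_x)=y$ is solved by
$$x_i=\frac{y_i}{1-2y_i}\Big(1+\sum_{j\in H}\frac{y_j^2}{1-2y_j}\Big)^{-1}\in\Big[0,\frac1{4\epsilon}\Big].$$
Thus $B_0=P+E_x$ is bounded and satisfies $\Lambda_w(B_0)=\mathbf 1$ and $B_0\succeq P$.

Let $\gamma=\min(\epsilon,\delta_0)/2$. Adding $\gamma uu^{\mathsf T}/(1+\|w\|)$ to $B_0$ changes $\Lambda_w$ by at most $2\gamma$ in Euclidean norm. Cancel this change with some $E_{x'}$ of operator norm at most $\gamma/\epsilon\le1/2$. The resulting $B$ satisfies $B\succeq\gamma R_w$ and $\|Bw\|\le\gamma$. This is (S1) with the zero pattern. ∎

### 5.2 A diagonal solution

Suppose $w_i<1/2$ for all $i\in H$. Let $D_w$ be diagonal, with entries $(1-2w_i)^{-1}$ on $H$ and entry $1$ at the index $0$, if present. Then
$$D_w\succ0,\qquad\Lambda_w(D_w)=\mathbf 1,\qquad\Lambda_w(D_w\operatorname{diag}(r))=r,\tag{17}$$
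where $r$ is extended by zero. In particular, (S2) holds with a constant depending only on $\|w\|$ and on the distance of $\max_{i\in H}w_i$ from $1/2$.

*Proof of Theorem 1.3, part 1.* We may assume $w\ne0$. Choose $B_1$ feasible in (2) with $2\|B_1w\|<s_\alpha$. For small $\gamma>0$, the matrix $B=(1-\gamma)B_1+\gamma D_w$ is feasible and positive definite, and $a=Bw$ satisfies $0<2\|a\|<s_\alpha$.

Use this $a$ in Lemma 4.2, and take $H=\bar H=\{1,\dots,k\}$. Then $B$ gives (S1), and (17) gives (S2). Proposition 4.3 applies. ∎

### 5.3 One dominant coordinate

*Proof of Theorem 1.2.* Choose a compact interval $J'\subset I_\alpha$ whose interior contains $J\cup\{0\}$. Put
$$a=\max_{t\in J'}\frac{|t|}{1-2t},\qquad T=\max_{t\in J'}|t|,\qquad L=\max_{t\in J'}\frac1{1-2t}.$$
Then $0<2a<s_\alpha$, and Lemma 4.2 with $k=1$ supplies $\delta_0$. Choose $\gamma\in(0,1)$, and then $\epsilon\in(0,\varepsilon/2]$, so that
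$$2\gamma LT\le\frac{\delta_0}2,\qquad16\epsilon L\le\frac{\gamma}{1+2T}.\tag{18}$$
In particular $\epsilon\le1/16$.

Let $c\ne0$ satisfy (a) or (b). Take $(H,V)$ from Lemma 4.1 and define $w$ by (16). By (13),
$$\frac{\|c\|^2}d=(1+o(1))\|w\|^2,\qquad\Big|\frac{\langle c,Z_i\rangle}d-w_i\Big|\le o(1)\|w\|\quad(i\in H).\tag{19}$$
If $w_i^2\le(\frac12-\epsilon)\|w\|^2$ for all $i\in H$, Lemma 5.1 applies. By (19), this is always so under (a).

We may therefore assume (b), and that $w_j^2>(\frac12-\epsilon)\|w\|^2$ for some $j\in H$. Then $\|w\|\le2|w_j|$, so (19) shows that $w$ is bounded. A second use of (19) gives $w_i\in J'$ for all $i\in H$, and hence $\|w\|\le2T$. Thus (17) gives (S2), and
$$(1+2T)^{-1}I\preceq D_w\preceq LI.$$

For (S1) we use the oblique projection along $w$. Put
$$U=I-\frac{we_j^{\mathsf T}}{w_j},\qquad\theta=2-\frac{\|w\|^2}{w_j^2}\in[-8\epsilon,1],\qquad B_1=U^{\mathsf T}U+\frac{\theta}{1-2w_j}e_je_j^{\mathsf T}.$$
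We have $Uw=0$, $\;Ue_i=e_i$ for $i\ne j$, and $\|Ue_j\|^2=1-\theta$. Therefore
$$\Lambda_w(B_1)=\mathbf 1,\qquad B_1w=\frac{\theta w_j}{1-2w_j}\,e_j,\qquad-8\epsilon L\,I\preceq B_1\preceq(9+L)I.$$

Let $B=(1-\gamma)B_1+\gamma D_w$. Then $\Lambda_w(B)=\mathbf 1$, and (18) gives $B\succeq\frac{\gamma}{2(1+2T)}I$. The vector $(1-\gamma)B_1w$ is an $a$-pattern. Its distance from $Bw$ is $\gamma\|D_ww\|\le\delta_0/2$.

In both cases $w$ is $K$-solvable with $K$ independent of $c$. The event of Lemma 4.2 is also independent of $c$, so Proposition 4.3 proves the theorem. ∎

## 6 Nonexistence

No spectral restriction is placed on a fit in this section. We first show that exact interpolation itself bounds the coefficients.

### 6.1 An a priori bound

**Lemma 6.1.** *For every $\epsilon>0$ there is $C$ such that, for large $d$, the following holds with probability at least $1-\epsilon$. If $Q\succeq0$, $\operatorname{tr}Q=d$, and*
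$$f(z)=z^{\mathsf T}Qz-\operatorname{tr}Q+\ell^{\mathsf T}z+b$$
*vanishes on the sample, then $\|Q\|_F+\|\ell\|+|b|\le C\sqrt d$.*

*Proof.* For any symmetric $Q$ we have $\mathbb Ef(Z_1)^2=2\|Q\|_F^2+\|\ell\|^2+b^2$. Gaussian hypercontractivity gives
$$\mathbb E|f(Z_1)|\ge C^{-1}(\|Q\|_F+\|\ell\|+|b|).$$
Over the class $\|Q\|_*+\|\ell\|+|b|\le1$, symmetrization and contraction give
$$\mathbb E\sup_f\Big(\mathbb E|f(Z_1)|-\frac1n\sum_i|f(Z_i)|\Big)\le\frac2n\,\mathbb E\Big[\Big\|\sum_i\varepsilon_i(Z_iZ_i^{\mathsf T}-I)\Big\|_{\rm op}+\Big\|\sum_i\varepsilon_iZ_i\Big\|+\Big|\sum_i\varepsilon_i\Big|\Big],$$
where the $\varepsilon_i$ are independent signs. Given the signs, the matrix sum is a difference of two centered Wishart matrices. The right side is therefore at most $C\sqrt{d/n}\le C/\sqrt d$.

By Markov's inequality and homogeneity, with probability at least $1-\epsilon$ every $f$ vanishing on the sample satisfies
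$$\|Q\|_F+\|\ell\|+|b|\le\frac{C_\epsilon}{\sqrt d}\big(\|Q\|_*+\|\ell\|+|b|\big).$$
Use $\|Q\|_*=d$ and absorb the last two terms. ∎

### 6.2 A residual gap for noisy levels

We convert independent noise into an increase of the fourth moment. This lets us apply the non-Gaussian bound (7) to Gaussian points.

**Lemma 6.2.** *Let $g_i,\xi_i,N,p$ be as in Section 3, and fix $s>s_\alpha$ and $C_1<\infty$. There is $\eta>0$ such that whp*
$$\frac1{Np}\sum_i\big(g_i^{\mathsf T}Ag_i+\ell^{\mathsf T}g_i+b-s\sqrt p\,\xi_i\big)^2\ge\eta\tag{20}$$
*for all $b\in\mathbb R$, $\ell\in\mathbb R^p$ and $A\succeq0$ with $\operatorname{tr}A=p$ and $\|A\|_F+\|\ell\|\le C_1\sqrt p$.*

*Proof.* Put $\kappa=3+s^2$, so that $\alpha>\alpha_\star(\kappa)$. Take $\eta_0$ from (7) and set $\eta=\eta_0/4$. Let $\epsilon\in(0,1)$ be a small constant, chosen below. In this proof $C$ depends only on $s$ and $C_1$.

**The coupling.** Let $y_i\in\mathbb R^p$ have i.i.d. coordinates from the symmetric three-point law with second moment $\epsilon$ and fourth moment $s^2+3\epsilon^2$. Then $(\|y_i\|^2-\epsilon p)/\sqrt p$ converges to $\mathcal N(0,s^2+2\epsilon^2)$ in quadratic Wasserstein distance. Couple it monotonically with $-\xi_i$, independently over $i$ and independently of the $g_i$. Whp,
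$$\frac1{Np}\sum_i\big(\|y_i\|^2-\epsilon p+(1-\epsilon)s\sqrt p\,\xi_i\big)^2\le C\epsilon^2,\qquad\max_i\|y_i\|^2\le2\epsilon p,\qquad\frac1N\sum_ig_ig_i^{\mathsf T}\preceq2I.\tag{21}$$
These follow from Chebyshev's inequality, Hoeffding's inequality and Gaussian covariance concentration, respectively.

Let $O$ be an independent Haar orthogonal matrix, and set
$$x_i=\sqrt{1-\epsilon}\;Og_i+y_i.$$
The vectors $Og_i$ are standard Gaussian and independent of the $y_i$. Hence the $x_i$ have i.i.d. symmetric subgaussian coordinates of variance one and fourth moment
$$3(1-\epsilon)^2+6\epsilon(1-\epsilon)+s^2+3\epsilon^2=\kappa.$$
So (7) holds whp for $(x_i)$, with $\eta_0$ independent of $\epsilon$.

**Transferring a violation.** Fix $(g,\xi,y)$ satisfying (21), and suppose that an admissible triple $(A,\ell,b)$ violates (20). Call its residuals $\rho_i$. Put
$$A'=OAO^{\mathsf T},\qquad\ell'=\sqrt{1-\epsilon}\;O\ell,\qquad b'=(1-\epsilon)b-\epsilon p,\qquad y_i'=O^{\mathsf T}y_i.$$
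Expanding gives $x_i^{\mathsf T}A'x_i+\ell'^{\mathsf T}x_i+b'=(1-\epsilon)\rho_i+\zeta_i$, where
$$\zeta_i=\big(\|y_i\|^2-\epsilon p+(1-\epsilon)s\sqrt p\,\xi_i\big)+\sqrt{1-\epsilon}\,(2Ag_i+\ell)^{\mathsf T}y_i'+\big(y_i'^{\mathsf T}Ay_i'-\|y_i\|^2\big).$$
Only $O$ is now random, and each $y_i'$ is uniform on the sphere of radius $\|y_i\|$. Since $\operatorname{tr}A=p$, the second moments of the last two terms are at most $2\epsilon\|2Ag_i+\ell\|^2$ and $8\epsilon^2\|A\|_F^2$. With (21), this gives
$$\mathbb E_O\frac1{Np}\sum_i\zeta_i^2\le C\epsilon.$$

Choose $\epsilon$ so that $2C\epsilon\le\eta_0/4$. By Markov's inequality and the triangle inequality, $(A',\ell',b')$ violates (7) with conditional probability at least $1/2$. The probability that (21) holds and (20) fails is thus at most twice the probability that (7) fails, which tends to zero. ∎

### 6.3 The noise forced by the first $k$ equations

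*Proof of Theorem 1.3, part 2.* Fix $\epsilon>0$, and work on (3) and the event of Lemma 6.1. Suppose a PSD fit at $c=\sum_{i\le k}w_iZ_i$ exists. It is nonzero, so rescale it to a matrix $Q$ of trace $d$. For some $b$,
$$Z_i^{\mathsf T}QZ_i-2(Qc)^{\mathsf T}Z_i=d-b\qquad(1\le i\le n).\tag{22}$$
Lemma 6.1 gives $\|Q\|_F+\|Qc\|+|b|\le C\sqrt d$.

**The first $k$ equations.** Let $V=\operatorname{span}(Z_1,\dots,Z_k)$ and $B=(Z_i^{\mathsf T}QZ_j/d)_{i,j\le k}\succeq0$. Then $(Bw)_i=(Qc)^{\mathsf T}Z_i/d$ is bounded, and (22) reads
$$B_{ii}-2(Bw)_i=1-b/d\qquad(i\le k).$$
So $B$ is bounded, and $B/(1-b/d)$ is feasible in (2). This is already a contradiction if $\sigma(w)=\infty$. Otherwise, (13) gives
$$\frac{2\|P_VQc\|}{\sqrt d}\ge\sigma(w)-o(1).\tag{23}$$

**The other equations.** Let $A=\Pi Q\Pi$, where $\Pi=I-P_V$. Since $B$ is bounded, $\|P_VQP_V\|_{\rm op}\le C$ and $\operatorname{tr}A=d-O(1)$. Positivity of $Q$ gives
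$$\|P_VQ\Pi\|_{\rm op}^2\le\|P_VQP_V\|_{\rm op}\|A\|_{\rm op}\le C\sqrt d.$$
The matrix $Q-A$ has rank at most $2k$, so $\|Q-A\|_*\le Cd^{1/4}$. By (4), its quadratic values on the sample have Euclidean norm at most $Cd^{5/4}=o(d^{3/2})$.

Choose orthonormal bases of $V$ and $V^\perp$ that depend only on $Z_1,\dots,Z_k$. For $i>k$, write $Z_i=(\chi_i,g_i)\in\mathbb R^k\times\mathbb R^p$, with $p=d-k$ and $N=n-k$. These variables are independent and standard Gaussian. Multiply (22) by $p/\operatorname{tr}A$ and move the contribution of $Q-A$ to the other side. This gives
$$\frac1{Np}\sum_{i>k}\big(g_i^{\mathsf T}\hat Ag_i+\hat\ell^{\mathsf T}g_i+\hat b-\sqrt p\,h^{\mathsf T}\chi_i\big)^2=o(1),\tag{24}$$
where $\hat A\succeq0$, $\operatorname{tr}\hat A=p$ and $\|\hat A\|_F+\|\hat\ell\|\le C\sqrt p$. Fix $s_1\in(s_\alpha,\sigma(w))$. By (23), the vector $h\in\mathbb R^k$ lies in the compact shell $s_1\le\|h\|\le C$.

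For each fixed $h_0$ in this shell, apply Lemma 6.2 with $s=\|h_0\|$ and $\xi_i=h_0^{\mathsf T}\chi_i/\|h_0\|$. Whp, it bounds the left side of (24) at $h=h_0$ below by some $\eta(h_0)>0$. Since whp $N^{-1}\sum_i\chi_i\chi_i^{\mathsf T}\preceq2I$, the lower bound $\eta(h_0)/4$ persists for $\|h-h_0\|^2<\eta(h_0)/8$.

Finitely many such balls cover the shell, so whp (24) is impossible. The probability of a PSD fit is therefore at most $\epsilon+o(1)$, and $\epsilon$ was arbitrary. This completes the proofs of Theorems 1.3 and 1.1. ∎

*Remark 6.3* (The squared error does not detect these obstructions). The normalized fitting error used in [1, 2] is
$$\Gamma(X)=\min_{\substack{R\succeq0,\ \operatorname{tr}R=d\\ b\in\mathbb R}}\frac1{nd}\sum_i(X_i^{\mathsf T}RX_i-b)^2.$$
For any $c$, let $P$ project onto $c^\perp$ and take $R=PA_0P$. Then $Rc=0$, $\operatorname{tr}R\asymp d$, and $\|R-A_0\|_*\le C$. Equations (4) and (5) give $\sup_c\Gamma(Z-c)\le C/d$ whp, for every $\alpha<1/4$.

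Approximate fitting thus holds simultaneously at all translations throughout the range $\alpha<1/4$. By Theorem 1.1, exact fitting first fails at distance $(\tau_\alpha+o_{\mathbb P}(1))\sqrt d$.
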